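# Beyond Small Losses: Which Curriculums Can Teach a Student on Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A mentor trains a student network on corrupted labels by choosing a weight for each sample, and most mentors favor samples of small loss. We prove that this principle fails in the worst case, however the weights are chosen. For every $m\ge3$ classes and every rate of uniform label noise, there is a two-parameter linear problem with margin $\gamma$ on which **every** small-loss mentor keeps a constant error for $\exp(\Omega(\gamma^{-1/2}))$ steps. The mentor may be learned, may use the whole training history, and may know the true labels. As the noise rate tends to zero, the bound on its accuracy tends to $1/(m-1)$.

We then show that reweighting itself is not the obstacle. A perceptron that reads the *changes* in each sample's loss makes **any** smooth network follow gradient descent on the clean risk. It needs the noise rate but no clean labels, and its error has no explicit dependence on the number of parameters. No memoryless mentor has this property.

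## 1. Introduction

Jiang et al. (2018) showed that a network trained on corrupted labels generalizes much better when a second network, MentorNet, weights its samples. The curriculums they learned generally decrease with the loss, and their Proposition 1 links such curriculums to robust objectives. The same *small-loss principle* underlies self-paced learning (Kumar et al., 2010), Co-teaching (Han et al., 2018), trimmed loss minimization (Shen & Sanghavi, 2019) and many robust losses.

This paper asks whether a mentor can make its student learn as if the labels were clean, and what the mentor must observe to do so.

Existing theory leaves two gaps. First, the convergence theorem for MentorNet concerns the weighted objective and says nothing about the clean risk. Later justifications of the small-loss principle need strong assumptions, for example that the student is already close to the noisy posterior (Gui et al., 2021). Second, the classical negative result of Long and Servedio (2010) concerns a fixed convex loss. Curriculums are non-convex, vary over time and react to the student, so they appear to escape it.

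We address both gaps, in the noise model used by Jiang et al. There are three contributions.

- We construct one separable problem that defeats all small-loss mentors at once, starting from zero initialization (Theorem 1).
- We show that mentors which see only a sample's current outputs can also fail, whether or not they favor small losses (Proposition 1).
- We give one explicit mentor that reproduces clean training for every smooth student and every data distribution, using only losses and weights in $\{0,1\}$ (Theorem 2).

## 2. Preliminary on Curriculum Learning

Let $(x,y^*)$ be an input and its true label in $\{1,\dots,m\}$. An independent bit $v^*$ equals 1 with probability $1-p$. The observed label $y$ is $y^*$ if $v^*=1$, and is uniformly random otherwise. The student has parameter $w\in\mathbb R^d$ and loss $\ell(x,y;w)\ge0$. Its *clean risk* is $F(w)=\mathbb E\,\ell(x,y^*;w)$.

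At step $t$ the mentor assigns weights $v_i^t\in[0,1]$ to a mini-batch $\Xi_t$, and the student moves to

$$
w^{t+1}=\lambda_t\Big(w^t-\frac{\alpha_t}{|\Xi_t|}\sum_{i\in\Xi_t}v_i^t\,\nabla\ell(x_i,y_i;w^t)\Big). \tag{1}
$$

This is the student update in the SPADE algorithm of Jiang et al. The factor $\lambda_t\in(0,1]$ allows for weight decay.

For a *linear student*, the input is a matrix $x\in\mathbb R^{m\times d}$ with one feature row per class, each of norm at most 1. The prediction is $q=\mathrm{softmax}(xw)$ and the loss is $-\log q_y$. The problem has *margin* $\gamma$ if some unit vector $w^*$ satisfies $(xw^*)_{y^*}\ge(xw^*)_j+\gamma$ for all $j\ne y^*$, almost surely. On clean labels, gradient descent then reaches error $\delta$ in $\tilde O(1/(\gamma^2\delta))$ steps.

## 3. Limits of Small-Loss Curriculums

### 3.1 The Lower Bound

Consider a linear student started at $w^0=0$. We impose only a weak form of the small-loss principle.

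**Definition 1.** Sample $i$ is *easier* than sample $j$ at step $t$ if its loss is strictly smaller at every nonzero iterate among $w^0,\dots,w^t$. A *small-loss mentor* chooses $v_i^t\ge v_j^t$ whenever $i,j\in\Xi_t$ have the same observed label and $i$ is easier than $j$.

All losses are tied until the student first moves, and during that time the definition asks for equal weights within each class. In every other respect the mentor is unrestricted. The definition covers:

- any weight that is a non-increasing function of the loss, even if the function is relearned for each class at each step from unlimited clean data;
- selection by a loss percentile, or by the mean loss over the history (Gui et al., 2021);
- robust losses whose gradient is such a reweighting, including the mean absolute error (Ghosh et al., 2017) and generalized cross-entropy (Zhang & Sabuncu, 2018).

**Theorem 1.** *For every $m\ge3$ and $p\in(0,1)$ there are $c,C>0$ such that, for every $\gamma\le c$, some finitely supported problem with $d=2$ and margin $\gamma$ has the following property.*

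*Let $T\le\exp(c/\sqrt\gamma)$. Let each mini-batch consist of at least $C\log(2T/\delta)$ independent samples; different mini-batches may overlap or coincide. With probability at least $1-\delta$, simultaneously for all small-loss mentors and all $\alpha_t,\lambda_t\in(0,1]$, every nonzero iterate $w^t$ with $t\le T$ has clean classification error at least*

$$
\frac{m-2}{m-1}\left(1+\frac{C_0\,p}{m(1-p)^2}\log\frac{m}{p(1-p)}\right)^{-1}, \tag{2}
$$

*where $C_0$ is an absolute constant.*

The proof is in Appendix A. The bound (2) is positive for every $p$ and does not depend on $\gamma$. It tends to $1-1/(m-1)$ as $p\to0$, and to 1 as $m\to\infty$.

The proof also applies to several students started at zero, with "easier" referring to the iterates of all of them. It therefore covers Co-teaching. Some lower bound on the batch size is necessary, since Definition 1 is empty for batches of size one.

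**The idea.** Take $m=3$. Most inputs, the *bulk*, are split almost evenly between two classes. A spurious feature slightly favors the first class, and a faint feature decides the true label.

A few *decoys* belong to the third class, which the student has learned to rule out. Their random labels in the first two classes then act like adversarial noise. The decoys respond strongly to the faint feature, so they matter even at a tiny noise rate. We arrange that each group of labels pushing the faint feature up is opposed by an easier group pushing it down harder. No admissible weights can reverse that balance. Two further types of input keep the student in the region where these comparisons hold.

### 3.2 Discussions

The student in Theorem 1 shares its two parameters across classes. With population gradients this sharing can be removed.

**Remark 1.** The bound (2) also holds, for $\exp(c/\sqrt\gamma)$ steps, for ordinary softmax regression with a free weight matrix. Here training starts at zero, uses population gradients, and has a small-loss mentor whose weight for a sample depends on that sample only through its loss history.

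Failure at a vanishing noise rate needs the third class.

**Remark 2.** Let $m=2$ and $p\le1/2$, and use the small-loss curriculum $v=\min(1,e^{-\ell}/p)$ with population gradients, $\alpha_t=1/4$ and $\lambda_t=1$. On every problem with margin $\gamma$, one of the first $T$ iterates has error at most $1/\log(1/p)+O(1/(\gamma p\sqrt T))$.

Both remarks are derived in Appendix B.

One might hope to escape Theorem 1 by learning a non-monotone function of the current loss. Call a mentor *memoryless* if, before each fresh sample is drawn, it fixes a measurable function from the sample's current logits and label to $[0,1]$. The function may depend on everything that happened earlier.

**Proposition 1.** *For every $m\ge2$ and $p,\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $R$. Some one-parameter student, with logits affine in $w$ and a 1-Lipschitz, 1-smooth cross-entropy loss, has $F(2R^{3/2})\le\delta$. Yet from $w^0=0$, for any batch sizes and any schedule $\alpha_t,\lambda_t\in(0,1]$, every memoryless mentor keeps the clean error above $1-\delta$ for $e^{cR}$ steps, with probability at least $1-e^{-cR}$.*

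The proof is in Appendix C. Unlike Theorem 1, it uses a student that starts with confident mistakes, as may happen in fine-tuning. Together the two results show that a mentor which works for every student must use the history of a sample, and must sometimes prefer a harder sample.

## 4. The Algorithm

These two freedoms are enough. Let the student be any model whose losses satisfy $\|\nabla\ell\|\le G$ and have $L$-Lipschitz gradients. We assume neither convexity nor separability, and $d$ may be far larger than the number of samples.

The mentor does not try to identify the corrupted labels. It only makes the samples it keeps have the same average gradient as the uncorrupted ones. After a small step, the change in a sample's loss reveals one linear measurement of its gradient. The mentor balances these measurements with a perceptron.

> **Algorithm 1.** One round of the loss-history mentor
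>
> **Input:** parameter $w$, noise rate $p$, integer $K$, learning rate $\alpha$, bounds $G,L$.
>
> 1. Set $w_0=w$ and $\sigma=\min(\alpha,1/L)/(2K^2)$.
> 2. For $s=1,\dots,K$, draw one sample $\xi_s$ and set $w_s=w_{s-1}-\sigma\nabla\ell(\xi_s;w_{s-1})$.
> 3. Define the feature $\phi(\xi)\in\mathbb R^K$ by $\phi_s(\xi)=[\ell(\xi;w_{s-1})-\ell(\xi;w_s)]/\sigma$.
> 4. Set $\Gamma_{st}=[\phi_s(\xi_t)+\phi_t(\xi_s)]/2$, $H=(\Gamma+2G^2I)^{-1}$ and $\Theta_0=0$.
> 5. For $i=1,\dots,K$, draw a fresh sample $(x_i,y_i)$ and set
> $$v_i=\mathbb 1\big[\Theta_{i-1}^\top H\phi(x_i,y_i)\ge0\big],\qquad \Theta_i=\Theta_{i-1}+(1-v_i)\phi(x_i,y_i)-\frac pm\sum_{j=1}^m\phi(x_i,j).$$
> 6. Return $w^+=w_K-\frac\alpha K\sum_{i=1}^Kv_i\nabla\ell(x_i,y_i;w_K)$.

Every move of the student has the form (1) with $\lambda_t=1$. A step in line 2 amounts to keeping one random sample of a mini-batch. The mentor sees no inputs, parameters or gradients. It weights a sample by the history of its observed-label loss, and uses the losses of the other labels only to update $\Theta$.

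**Theorem 2.** *For every such student, every distribution of $(x,y^*)$, every $p<1$ and every $w$,*

$$
\Big(\mathbb E\,\big\|w^+-w+\alpha(1-p)\nabla F(w)\big\|^2\Big)^{1/2}\le\frac{20\,\alpha G}{\sqrt K}.
$$

*If the bits $v^*$ are observed, one may instead use $\Theta_i=\Theta_{i-1}+(v_i^*-v_i)\phi(x_i,y_i)$. The bound then holds for any joint law of $(x,y,v^*)$, with $(1-p)F$ replaced by $\mathbb E[v^*\ell]$.*

Thus $2K$ corrupted samples give the same worst-case guarantee as a clean mini-batch of size $\Omega((1-p)^2K)$. The second statement concerns the supervision used by Jiang et al., who train their mentor on bits that mark the correct labels.

**Corollary 1.** *Run $N$ rounds with $\bar\alpha=(1-p)\alpha\le1/L$, giving iterates $w^n$. Put $\varepsilon=20G/((1-p)\sqrt K)$. Let $\bar w^n$ be gradient descent on $F$ from the same point with learning rate $\bar\alpha$. Then*

$$
\frac1N\sum_{n<N}\mathbb E\|\nabla F(w^n)\|^2\le\frac{2F(w^0)}{\bar\alpha N}+\varepsilon^2,
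\qquad
\mathbb E\|w^N-\bar w^N\|\le\bar\alpha N\varepsilon\,e^{L\bar\alpha N}.
$$

*If $F$ is convex, the exponential factor can be dropped. In particular, on every linear problem with margin $\gamma$, the mentor reaches expected clean error $\delta$ with a number of samples and steps polynomial in $1/\gamma$, $1/\delta$, $1/(1-p)$ and $\log m$.*

The proofs are in Appendix D. The first inequality gives convergence for the clean risk, whereas the SPADE theorem gives it for the weighted objective. The convex case solves the problems of Theorem 1 and Proposition 1 in polynomially many steps. A round costs $2K$ gradient evaluations and $O(K^2)$ forward passes.

## 5. Related Work

Long and Servedio (2010) proved that label noise defeats every convex potential. The device of amplifying noise through inputs with long feature vectors comes from their work. Sypherd et al. (2023) showed that non-convex losses which give up on hard samples have accurate solutions on that example. Theorem 1 uses one problem for all small-loss rules, including adaptive and non-convex ones, and we know of no earlier lower bound for this class. Diakonikolas et al. (2025) found a different gap between two and three classes, namely statistical-query hardness for certain non-uniform noise matrices. Our problem is computationally easy, and the obstacle is the training principle.

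Gui et al. (2021) proved that small losses identify correct labels when the student is uniformly close to the noisy posterior. Shen and Sanghavi (2019) analyzed trimming in generalized linear models under distributional assumptions. Theorem 1 shows that a margin alone does not give such guarantees. Li and Wang (2026) report empirical failures of small-loss selection on imbalanced data.

Loss correction (Natarajan et al., 2013; Patrini et al., 2017) gives unbiased clean gradients by back-propagating through unobserved labels with negative coefficients. Algorithm 1 uses their identity to train the mentor, and achieves the same order of error by selection alone. Importance reweighting (Liu & Tao, 2016) uses nonnegative weights but requires the noisy posterior.

Meta-reweighting (Ren et al., 2018; Shu et al., 2019) uses clean data and per-sample gradients. Its analysis by Zhang et al. (2025) assumes wide networks and classes separated in kernel space. Pruthi et al. (2020) related loss changes to inner products of gradients. Nagaraj et al. (2025) select data by correlating loss changes with those of a validation set, and their bound contains an alignment error. Theorem 2 has no such term and needs no validation set.

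The perceptron step is an instance of approachability (Blackwell, 1956) and of herding (Welling, 2009). What we add is that $K$ loss changes suffice to balance the entire gradient to order $K^{-1/2}$, in any dimension.

## 6. Conclusions

Favoring small losses can hold a linear student near chance under arbitrarily little label noise, and learning the curriculum does not repair this. A mentor that balances loss changes recovers clean training for every smooth student.

Our results are theoretical and the constants are not optimized. The lower bounds concern update (1), so they do not cover momentum, adaptive optimizers or relabeling. It remains open whether a non-monotone memoryless mentor can always teach a linear student started at zero.

---

# Supplementary Materials

## A. Proof of Theorem 1

### A.1 The problem

Put $k=m-1$, $\epsilon=p/m$ and $\beta=1-p$. Define

$$
u_0=\frac\beta8,\qquad \zeta=\frac{\beta\epsilon}{2m},\qquad E=\frac4{\epsilon^2},\qquad \Lambda=\frac4{u_0}\log\frac E\zeta,\qquad a=\frac{e^{-\Lambda}}{4m},
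$$

$$
B=\frac\Lambda a+3,\qquad \pi=\epsilon+\frac\beta k,\qquad \mu=\frac{\pi}{\epsilon B},\qquad \rho=\frac{24\epsilon\Lambda}{\beta}.
$$

We have $\pi\le1/k$ and $B\ge e^\Lambda\ge E$, so $\mu\le\epsilon/8$.

Let $\eta>0$ be sufficiently small in terms of $m$ and $p$, and let $0<\kappa\le\eta$. Constants in $O(\cdot)$ depend only on $m$ and $p$, and never on $\eta$ or $\kappa$. For $w=(w_1,w_2)$ define the linear functionals

$$
u=w_1,\qquad z=\kappa^2w_2,\qquad \omega=w_2+\kappa w_1,\qquad h=w_1-\kappa w_2 .
$$

Let $e_1,\dots,e_m$ be the standard basis and let $\mathbf a=ae_1-\Lambda e_m$. We specify each input $x$ by its logit vector $xw$. The probability of a type is proportional to its mass.

| Type | Mass | True label | Logits $xw$ |
|---|---|---|---|
| anchor | $\rho$ | $1$ | $ue_1$ |
| wall | $\mu$ | $1$ | $\omega(e_1-e_2)-\Lambda ue_m$ |
| bulk $j$, $1\le j\le k$ | $\nu_j$ | $j$ | $u\mathbf a+z(-e_1-Ee_m+\zeta e_j)$ |
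| decoy | $\mu$ | $m$ | $u\mathbf a-\kappa u(2e_1+3e_m)+zB(e_1+2e_m)$ |

Here $\nu_j=(1-\epsilon)/k$ for $j\ge2$, and $\nu_1=1-\sum_{j\ge2}\nu_j$.

Finally, we rename the classes of each input by an independent uniform permutation. The index of a label before renaming is its *position*. Positions $2,\dots,k$ are the *middle* positions.

At $w=(1/a,\kappa^{-2})$ we have $z=1$. Bulk $j$ then has logits $\zeta e_j-(\Lambda/a+E)e_m$, and in every other type the true label leads by at least 1. So the margin is at least $\zeta\kappa^2/2$. The feature rows have norm $O(1)$, and we rescale them in A.4.

The *mass* of a pair (type, position of the observed label) is the mass of the type, multiplied by $\beta+\epsilon$ at the true position and by $\epsilon$ elsewhere. Because of the renaming, this pair is independent of the observed class.

Call a mini-batch *representative* if the frequency of each triple (type, position, observed class) is within a factor $1\pm\eta$ of its probability. These probabilities do not depend on $\kappa$. By the Chernoff bound and a union bound, all $T$ mini-batches are representative with probability at least $1-\delta$. The rest of the proof is deterministic.

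We will show that every nonzero iterate lies in

$$
\mathcal R=\{w:\ 0<u\le\eta/\kappa,\quad \omega>0,\quad w_2\le\eta u/\kappa\}.
$$

On $\mathcal R$ we have $w_2>-\kappa u$. Hence, on $\mathcal R\cup\{0\}$,

$$
\kappa u\le\eta,\qquad |z|\le\eta\kappa u,\qquad |h-u|\le\eta u. \tag{3}
$$

The bulk and decoy logits are therefore $u\mathbf a+O(\kappa u)$. Their class probabilities are within a factor $1\pm O(\eta)$ of $q^0=\mathrm{softmax}(u\mathbf a)$. On $\mathcal R$, their largest logit is at position 1 and their smallest is at position $m$, both strictly.

So every $w\in\mathcal R$ misclassifies the bulk types $2,\dots,k$, and its error is at least

$$
\frac{(k-1)(1-\epsilon)}{k(1+\rho+2\mu)}\ge\frac{k-1}{k(1+2\rho)}.
$$

Since $E/\zeta\le(\beta\epsilon)^{-6}$, this gives (2).

### A.2 The order of the losses

**Lemma 1.** *At every $w\in\mathcal R$, the following strict comparisons hold.*

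*(a) At position 1 and at position $m$, bulk labels have smaller loss than the decoy label. At each middle position, the decoy label has smaller loss than bulk labels.*

*(b) The anchor's label at position 1 has smaller loss than its other labels, and than every label at position $m$.*

*(c) The wall's label at position 1 has smaller loss than every label, of any type, at a position other than 1.*

*Proof.* For logits $s$, the loss of label $y$ increases with the odds $Q_y=\sum_{j\ne y}e^{s_j-s_y}$.

(a) Start from the logits $u\mathbf a$ and add the decoy's term $-\kappa u(2e_1+3e_m)$.

- For $y=1$, the middle terms make up at least half of $Q_1$ and are multiplied by $e^{2\kappa u}$. The last term is multiplied by $e^{-\kappa u}$. By Jensen's inequality, $\log Q_1$ rises by at least $\kappa u/2$.
- For a middle $y$, the term $j=1$ is at least a $1/k$ share of $Q_y$ and is multiplied by $e^{-2\kappa u}$. No term grows. So $\log Q_y$ falls by at least $(1-e^{-2\kappa u})/k\ge\kappa u/k$.
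- For $y=m$, $\log Q_m$ rises by at least $\kappa u$.

By (3), the terms containing $z$ change each $\log Q_y$ by only $O(\eta\kappa u)$.

(b) The anchor's first label has probability above $1/m$. Each of the other labels named has probability below $1/m$.

(c) Let $Q^\circ=k-1+e^{-\Lambda u}$, so that $Q^\circ<k$. The wall's first label has odds

$$
e^{-2\omega}+(k-2+e^{-\Lambda u})e^{-\omega}<Q^\circ .
$$

We check that all the competing labels have odds above $Q^\circ$. This is clear for those of probability below $1/m$. A middle label of the wall has probability at most $(e^\omega+e^{-\omega}+k-2+e^{-\Lambda u})^{-1}$, which is less than $1/(1+Q^\circ)$.

At the logits $u\mathbf a$, a middle label has odds $e^{au}+k-2+e^{-\Lambda u}\ge e^{au/k}Q^\circ$, by Jensen's inequality. For bulk and decoy inputs, the logarithm of the odds differs from this by $O(\kappa u)$, which is less than $au/k$. ∎

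### A.3 The direction of a step

For a linear functional $f$ on $\mathbb R^2$, define the *push* of a sample to be $f(-\nabla\ell)$. Writing $r=e_y-q$, we have $-\nabla\ell=x^\top r$. So if $f=\langle n,\cdot\rangle$, the push is $\langle r,xn\rangle$.

Let $P$ and $N$ be disjoint sets of (type, position) pairs. We say that $P$ *covers* $N$ if all pushes in $P$ are positive, Lemma 1 gives every member of $P$ a smaller loss than every member of $N$, and

$$
(1-\eta)\sum_P\text{mass}\cdot\text{push}>(1+\eta)\sum_N\text{mass}\cdot\max(-\text{push},0). \tag{4}
$$

Suppose that all iterates so far lie in $\mathcal R\cup\{0\}$ and that $P$ covers $N$. Within one observed class, let $v^\circ$ be the smallest weight of a sample in $P$. By Definition 1, all weights in $N$ are at most $v^\circ$.

Since the mini-batch is representative, (4) shows that the weighted sum of pushes over $P\cup N$ is nonnegative. It is zero only if all those weights vanish. The same then holds after summing over the classes. This is our only use of the small-loss principle.

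**Lemma 2.** *Suppose that $w^0,\dots,w^t\in\mathcal R\cup\{0\}$ and that the weights at step $t$ are not all zero. Let $g=-|\Xi_t|^{-1}\sum_iv_i^t\nabla\ell(x_i,y_i;w^t)$. With $h,\omega,w_2$ evaluated at $w^t$:*

*(i) If $h\le2u_0$, then $h(g)>0$ and $h(g)>ag_2$.*

*(ii) If $\omega\le\beta/2$, then $\omega(g)>0$.*

*(iii) If $h\ge u_0/2$, then $g_2\le2ke^{-w_2}$.*

*(iv) In all cases $h(g)\le O(e^{-ah/4})$.*

*Proof.* For the wall we have $q_1\ge q_2$. So $r_1-r_2\le2(1-q_1)$ at position 1, and $r_1-r_2\le0$ at the other positions.

**(i)** By (3), $u\le\beta/2$. Take $f=h-\tau w_2$ with $\tau\in\{0,a\}$.

Bulk and decoy labels have push $ar_1-\Lambda r_m+O(\kappa)$. This is positive at positions $1,\dots,k$, because $q_m^0\ge e^{-\Lambda}/m=4a$.

Wall labels have push $-\Lambda r_m-\tau(r_1-r_2)$. This too is positive at positions $1,\dots,k$, because $q_m\ge e^{-\Lambda}(1-q_1)/k\ge4a(1-q_1)$.

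At position $m$, these types have push at least $-2\Lambda$ and total mass at most $2\epsilon$.

Anchor labels have push $r_1$, and $q_1\le e^u/m\le(1+\beta)/m$. Their total of mass times push is

$$
\rho(\beta+\epsilon-q_1)\ge\rho\beta(1-2/m)\ge8\epsilon\Lambda .
$$

Let $P$ be the anchor's first label, and let $N$ consist of its other labels and all labels at position $m$. The two sums in (4) are $O(1)$, and the first exceeds the second by at least $4\epsilon\Lambda$. So $P$ covers $N$ by Lemma 1(b), and $f(g)>0$.

**(ii)** Take $f=\omega$, so that $n=(\kappa,1)$. Outside the wall, $xn$ is $\kappa e_1$ or $\kappa\mathbf a+O(\kappa^2)$, and its first entry is strictly the largest. So the push is positive at position 1 and is $O(\kappa)$ elsewhere.

Wall labels have push $r_1-r_2+O(\kappa)$, and $q_1-q_2\le\tanh\omega\le\beta/2$. The push at position 1 is therefore positive. The wall's total of mass times $r_1-r_2$ is

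$$
\mu(\beta-q_1+q_2)\ge\mu\beta/2 .
$$

By Lemma 1(c), the wall's first label covers all labels at the other positions.

**(iii)** By (3), $u\ge u_0/4$, so $Ee^{-\Lambda u}\le\zeta$. Hence

$$
Eq^0_m\le\zeta q_2^0\le\zeta\min(q_1^0,1-q_1^0).
$$

Take $f=-w_2/\kappa^2$. The push is $r_1+Er_m-\zeta r_j$ for bulk $j$, and $-B(r_1+2r_m)$ for the decoy. We use $q_1^0\ge1/m$ and $\pi\le1/k$ to get the following bounds. Those on the pushes hold up to factors $1\pm O(\eta)$.

| Position | Bulk mass | Bulk push at least | Decoy mass | Decoy push at least |
|---|---|---|---|---|
| $1$ | $\ge(1+\beta\epsilon)\pi$ | $(1-2\zeta)(1-q_1^0)$ | $\mu\epsilon$ | $-B(1-q_1^0)$ |
| each middle | $\le(1-\beta\epsilon)\pi$ | $-(1+(m+1)\zeta)q_1^0$ | $\mu\epsilon$ | $Bq_1^0$ |
| $m$ | $\epsilon$ | $E/2$ | $\le\mu$ | $-2B$ |

Now $\mu\epsilon B=\pi$, and

$$
(1+\beta\epsilon)(1-2\zeta)>1,\qquad(1-\beta\epsilon)(1+(m+1)\zeta)<1,\qquad \epsilon E/2=2/\epsilon>2\mu B .
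$$

By Lemma 1(a), the bulk covers the decoy at positions 1 and $m$, and the decoy covers the bulk at each middle position. So together they contribute at most 0 to $g_2$. The anchor contributes 0. The wall contributes at most $2(1-q_1)\le2ke^{-\omega}\le2ke^{-w_2}$.

**(iv)** Take $f=h$, so that $n=(1,-\kappa)$. Outside the wall, the first entry of $xn$ is the largest, so the push is at most $O(1-q_1)=O(e^{-au/2})$. For the wall, the push is $-\Lambda r_m\le\Lambda e^{-\Lambda u}$. Finally, $u\ge h/2$ by (3). ∎

### A.4 The induction

Multiply all inputs by a small constant $\varsigma=\varsigma(m,p)\le1$. If $w$ follows (1) for the rescaled inputs, then $\varsigma w$ follows (1) for the original inputs with learning rates $\varsigma^2\alpha_t$. We analyze the latter sequence.

Choose $\varsigma$ so that the rescaled rows have norm at most 1, and so that a gradient step changes each of $h,\omega,w_2$ by at most $u_0/2$. Then define $\kappa$ by $\gamma=\varsigma\zeta\kappa^2/2$.

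For $h>0$ let

$$
M(w)=\max\Big\{\frac1a,\ \frac{w_2}{\min(h,u_0)}\Big\},
$$

and let $M(0)=1/a$. We prove by induction that each $w^t$ is either zero or a point of $\mathcal R$, and that

$$
e^{ah/4}\le1+O(t),\qquad e^{u_0M/2}\le e^{u_0/(2a)}+4kt. \tag{5}
$$

Multiplication by $\lambda_t$ preserves $\mathcal R$ and does not increase $h$ or $M$. So it suffices to consider a gradient step whose weights are not all zero. Primes denote values after that step.

By Lemma 2(i), Lemma 2(ii) and the bound on the step, $h'>0$ and $\omega'>0$. By Lemma 2(iv), $e^{ah'/4}\le e^{ah/4}+O(1)$. For $M$ there are two cases.

- Suppose that $h<u_0/2$. Then $h<h'<u_0$, and Lemma 2(i) gives $w_2'\le w_2+(h'-h)/a\le Mh'$. Hence $M'\le M$.
- Suppose that $h\ge u_0/2$. Then $\min(h',u_0)\ge\min(h,u_0)$, by Lemma 2(i) and the bound on the step. Lemma 2(iii) gives $e^{w_2'}\le e^{w_2}+4k$. Put $\vartheta=u_0/(2\min(h,u_0))\le1$. Either $M'=1/a$, or
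$$
e^{u_0M'/2}\le e^{\vartheta w_2'}\le e^{\vartheta w_2}+4k\le e^{u_0M/2}+4k .
$$

This proves (5) at time $t+1$. Thus $h',M'\le C_1\log(2+t)$ for a constant $C_1=C_1(m,p)$.

It remains to check that $w'\in\mathcal R$. From $(1+\kappa^2)u'=h'+\kappa\omega'$ we get $u'>h'/2>0$. Therefore

$$
w_2'\le M'h'\le2M'u',\qquad u'=h'+\kappa w_2'\le h'+M' .
$$

So $w'\in\mathcal R$ as long as $2C_1\log(2+t)\le\eta/\kappa$. For small enough $c$, this holds for all $t\le\exp(c/\sqrt\gamma)$.

With several students, run the induction for all of them together. Lemma 1 gives the same comparisons at all their nonzero iterates. ∎

## B. Derivation of Remarks 1 and 2

**Remark 1.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. In the problem above, replace the two columns $x^{(1)},x^{(2)}$ of $x$ by their images under $\Pi$. This changes no prediction. Concatenate them into one vector in $\mathbb R^{2m}$, so that softmax regression has logits $W_1x^{(1)}+W_2x^{(2)}$.

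Suppose that $W_s=w_s\Pi$ for $s=1,2$ at all times so far, as is true at the start. Then loss histories, and hence weights, are invariant under renaming the classes. The gradient $\mathbb E[v(q-e_y)x^{(s)\top}]$ therefore commutes with all permutation matrices. It also annihilates $\mathbf 1$, so it is a multiple of $\Pi$. Its trace is the $s$-th coordinate of the two-parameter gradient.

By induction, $(w_1,w_2)$ follows (1) with learning rates $\alpha_t/(m-1)$. The population is representative, so Appendix A applies. Normalizing the inputs and the separator changes only constants that depend on $m$.

**Remark 2.** The curriculum performs gradient descent on

$$
J(w)=\mathbb E\int_0^{\ell(x,y;w)}\min(1,e^{-s}/p)\,ds .
$$

Let $q$ be the predicted probability of the true label, and let $\Delta$ be the true row of $x$ minus the other row. Then $-\nabla J=\mathbb E[\psi(q)\Delta]$, where

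$$
\psi(q)=q(1-q)\left[\frac{1-p/2}{\max(q,p)}-\frac{p/2}{\max(1-q,p)}\right]\ge\frac{q(1-q)}4 .
$$

Taking the inner product with $w^*$ gives $\|\nabla J\|\ge\frac{\gamma p}8\Pr(p\le q\le\frac12)$.

As a function of $\langle w,\Delta\rangle$, $\psi$ is 1-Lipschitz, so $J$ is 4-smooth. Hence $J(w^t)\le J(0)=\log2$ for all $t$, and some $t<T$ has $\|\nabla J(w^t)\|^2\le8\log2/T$.

Finally, $J\ge\frac34\log(1/p)\Pr(q<p)$, so $\Pr(q<p)\le1/\log(1/p)$. Adding the two probabilities proves the claim.

## C. Proof of Proposition 1

Notation is local to this appendix. Let $\mu=\delta/2$, $B=60m/(\mu p)$, $R\ge B^2$ and $z=w/\sqrt R$. The logits are $\chi+Re_1+z\mathbf b$, where $\chi$ is part of the input and has independent standard Laplace entries. There are two kinds of input:

$$
(y^*,\mathbf b)=(2,e_2)\ \text{ with probability }1-\mu,\qquad (y^*,\mathbf b)=(1,Be_1)\ \text{ with probability }\mu .
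$$

The loss is 1-Lipschitz and 1-smooth in $w$. At $z=2R$, the clean risk tends to 0 as $R\to\infty$. For $z\le1/B$, the first kind is misclassified except with probability $O(e^{-R/4})$. It remains to show that $z$ stays at most $1/B$.

Let $V$ be the mentor's function and put $X=V\cdot\langle e_y-q,\mathbf b\rangle$, so that $X\le B$. A gradient step on $b$ samples adds $\frac{\alpha_t}{Rb}\sum_iX_i$ to $z$.

Suppose that $0\le z\le1/B$ and $0<\tau\le1/B$. The logit densities $f_1,f_2$ of the two kinds satisfy $f_1\le e^2f_2$. Under both, the logits with $q_1<1-e^{-R/2}$ have probability $O(e^{-R/4})$. For the remaining logits:

- If $y=1$, then $X\le Be^{-R/2}$.
- If $y\ne1$, then $X\le V$ for the first kind and $X\le-BV/2$ for the second. The contribution of these logits and this label to $\mathbb E[e^{\tau X}-1]$ has density at most
$$
2\tau Vf_1-\frac{\mu p}m\cdot\frac{\tau BV}4f_2\le\tau Vf_2\,(2e^2-15)\le0 .
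$$

So $\mathbb Ee^{\tau X}\le1+O(\tau e^{-R/4})$, conditionally on all earlier samples.

Apply this with $\tau=\alpha_t/(Bb)$ to $\Phi_t=e^{Rz_t/B}$, stopped when $z$ first exceeds $1/B$. If $z_t<0$, the next value of $\Phi$ is at most $e$. Weight decay increases $\Phi$ by at most 1. Therefore

$$
\mathbb E\Phi_{t+1}\le(1+O(e^{-R/4}))\,\mathbb E\Phi_t+4 .
$$

For $1\le t\le e^{R/(3B)}$ this gives $\mathbb E\Phi_t=O(t)$. By Markov's inequality, the process has stopped by time $t$ with probability $O(te^{-R/B})$. Take $c=1/(3B)$. ∎

## D. Proofs of Theorem 2 and Corollary 1

Write $g(\xi)=\nabla\ell(\xi;w)$ and $d_s=g(\xi_s)$, and let $D$ be the matrix with columns $d_1,\dots,d_K$. Let $\mathbb E_\xi$ denote expectation over an independent sample and its bit $v^*$. We write $\|b\|_A^2=b^\top Ab$, and $\|\cdot\|_{L^2}$ for the root mean square over the randomness of the round.

For every bounded function $f$, the noise model gives the loss-correction identity

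$$
\mathbb E_\xi\Big[f(x,y)-\frac pm\sum_jf(x,j)\Big]=\mathbb E_\xi[v^*f(x,y)]=(1-p)\,\mathbb Ef(x,y^*). \tag{6}
$$

**Step 1: loss changes measure gradients.** All the points $w_s$ lie within $\sigma KG$ of $w$. The number $\phi_s(\xi)$ is the inner product of $\nabla\ell(\xi_s;w_{s-1})$ with the average of $\nabla\ell(\xi;\cdot)$ over the segment $[w_{s-1},w_s]$. Hence

$$
|\phi_s(\xi)-\langle d_s,g(\xi)\rangle|\le2L\sigma KG^2\le G^2/K .
$$

It follows that $\|\Gamma-D^\top D\|\le G^2$. With $H_0=(D^\top D+G^2I)^{-1}$, we obtain

$$
\tfrac13H_0\preceq H\preceq H_0,\qquad\|\phi-D^\top g\|_{H_0}\le G/\sqrt K,\qquad\|\phi\|_H\le2G. \tag{7}
$$

The last bound uses $\|D^\top g\|_{H_0}\le\|g\|$.

**Step 2: the perceptron balances the features.** Let $V_i(\xi)=\mathbb 1[\Theta_{i-1}^\top H\phi(\xi)\ge0]$ and $Y_i=\Theta_i-\Theta_{i-1}$. Then $\|Y_i\|_H\le4G$. By (6), the conditional mean of $Y_i$ given the past is $\mathbb E_\xi[(v^*-V_i)\phi]$. Both facts also hold for the update that uses observed bits.

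Since $v^*\in\{0,1\}$, we have $(v^*-V_i)\,\Theta_{i-1}^\top H\phi\le0$ pointwise. Expanding $\|\Theta_{i-1}+Y_i\|_H^2$ therefore gives $\mathbb E\|\Theta_K\|_H^2\le16G^2K$. The martingale $\sum_i(Y_i-\mathbb E[Y_i\mid\text{past}])$ satisfies the same bound.

Let $\bar V=\frac1K\sum_iV_i$. The two bounds show that $\|\mathbb E_\xi[(v^*-\bar V)\phi]\|_H$ has $L^2$ norm at most $8G/\sqrt K$. Define the gradient imbalance

$$
\Delta=\mathbb E_\xi[(v^*-\bar V)g],\qquad A=\|D^\top\Delta\|_{H_0}.
$$

By (7), $\|A\|_{L^2}\le(8\sqrt3+1)G/\sqrt K\le15G/\sqrt K$.

**Step 3: unmeasured directions carry little gradient.** Let

$$
S=\sup_{\|n\|\le1}\Big(\mathbb E_\xi|\langle n,g\rangle|-\frac1K\sum_{s=1}^K|\langle n,d_s\rangle|\Big)\ge0 .
$$

The $d_s$ are independent copies of $g$. With independent random signs $\iota_s$, the symmetrization and contraction inequalities (Boucheron et al., 2013, Ch. 11) give

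$$
\mathbb ES\le\frac2K\,\mathbb E\sup_{\|n\|\le1}\sum_s\iota_s|\langle n,d_s\rangle|\le\frac2K\,\mathbb E\Big\|\sum_s\iota_sd_s\Big\|\le\frac{2G}{\sqrt K}.
$$

Replacing one $d_s$ changes $S$ by at most $G/K$. The Efron–Stein inequality (ibid., Ch. 3) then gives $\operatorname{Var}S\le G^2/(2K)$. Thus $\|S\|_{L^2}\le2.5\,G/\sqrt K$.

Now take

$$
n=(I-DH_0D^\top)\Delta=G^2(DD^\top+G^2I)^{-1}\Delta .
$$

Then $\|n\|\le\|\Delta\|$. Also $\|D^\top n\|\le G\|\Delta\|/2$, because $sG^2/(s^2+G^2)\le G/2$ for every singular value $s$ of $D$. Since $|v^*-\bar V|\le1$,

$$
\langle n,\Delta\rangle\le\mathbb E_\xi|\langle n,g\rangle|\le\frac{\|D^\top n\|}{\sqrt K}+S\|n\|\le\Big(\frac G{2\sqrt K}+S\Big)\|\Delta\| .
$$

We have $\|\Delta\|^2=A^2+\langle n,\Delta\rangle$ and $A\le\|\Delta\|$. Therefore $\|\Delta\|\le A+G/(2\sqrt K)+S$, and

$$
\|\Delta\|_{L^2}\le18G/\sqrt K .
$$

**Step 4: the student's move.** The difference $\frac1K\sum_iv_ig(x_i,y_i)-\mathbb E_\xi[\bar Vg]$ is an average of martingale differences, so its $L^2$ norm is at most $G/\sqrt K$. Evaluating the gradients at $w_K$ instead of $w$ changes their average by at most $L\sigma KG\le G/(2K)$. Also $\|w_K-w\|\le\alpha G/(2K)$. Adding these errors,

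$$
\big\|w^+-w+\alpha\,\mathbb E_\xi[v^*g]\big\|_{L^2}\le20\alpha G/\sqrt K .
$$

Under uniform noise, (6) gives $\mathbb E_\xi[v^*g]=(1-p)\nabla F(w)$. This proves Theorem 2. ∎

**Proof of Corollary 1.** By Theorem 2, $w^{n+1}=w^n-\bar\alpha(\nabla F(w^n)+b_n)$ with $\mathbb E\|b_n\|^2\le\varepsilon^2$. Smoothness and $\bar\alpha\le1/L$ give

$$
F(w^{n+1})\le F(w^n)-\frac{\bar\alpha}2\|\nabla F(w^n)\|^2+\frac{\bar\alpha}2\|b_n\|^2 .
$$

Summing over $n$ proves the first inequality.

The map $w\mapsto w-\bar\alpha\nabla F(w)$ is $(1+\bar\alpha L)$-Lipschitz, and it is 1-Lipschitz when $F$ is convex. Unrolling the recursion proves both forms of the second inequality.

For convex $F$ and $w^0=0$, the standard bound for gradient descent is $F(\bar w^N)\le F(w^\circ)+\|w^\circ\|^2/(2\bar\alpha N)$ for every $w^\circ$. Hence

$$
\mathbb EF(w^N)\le F(w^\circ)+\frac{\|w^\circ\|^2}{2\bar\alpha N}+G\bar\alpha N\varepsilon .
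$$

For a linear problem with margin $\gamma$, take $G=2$, $L=\alpha=1$ and $w^\circ=\gamma^{-1}\log(m/\delta)\,w^*$, so that $F(w^\circ)\le\delta$. With $N=\lceil\|w^\circ\|^2/(\bar\alpha\delta)\rceil$ and $K=\lceil(80N/\delta)^2\rceil$, the right side is at most $3\delta$. The classification error is at most $F/\log2$, so replacing $\delta$ by $\delta/5$ proves the last claim. For the problem of Proposition 1, use $w^\circ=2R^{3/2}$ in the same way. ∎
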